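# Missing Mass Estimation from the Histogram of Any Sticky Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sticky channel repeats each sample from an unknown distribution a random number of times. In applications such as DNA sequencing, the copies are then mixed, and only their histogram is observed. We show that the missing mass can still be estimated at a nearly parametric rate, for every known law of the repetitions and without any moment assumption. With $m$ input samples, the minimax Mean Squared Error (MSE) of the worst channel is asymptotic to $(\ln m)^2/(2\pi^2m)$. For the geometric sticky channel with mean repetition $1/\delta\to\infty$, the minimax MSE is asymptotic to $(1-m^{-\delta/2})/(\delta m)$, and a Laguerre correction of the modified Good-Turing estimator attains it. For gamma distributed amplification, we find the minimax rate for every shape parameter. It has a phase transition at shape 2.

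## I. Introduction

The missing mass of a sample is the total probability of the letters that it does not contain. From $m$ independent and identically distributed (i.i.d.) samples, the Good-Turing estimator [2] estimates it with MSE of order $1/m$ on any alphabet, and this order is minimax [3]. The estimator counts the letters seen exactly once, so it is vulnerable to any mechanism that copies samples.

Sticky channels model such mechanisms. Distribution estimation over them was studied in [4], and support estimation over the Poisson repeat channel in [5]. Chandra, Thangaraj and Rajaraman [1] considered the missing mass of $n$ outputs of the geometric sticky channel with stickiness $\alpha$. They proved an upper bound of order $1/(n(1-\alpha)^2)$ for a rescaled Good-Turing estimator and a lower bound of order $1/(n(1-\alpha))$, and they asked about other channels. Random duplications were treated in [6]. For general Markov samples, windowed estimators attain the rate (mixing time)$/n$, up to a logarithm in [7] and without it in [8]. The lower bound of [1] is therefore tight when the output is read in order.

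Windowed estimators rely on the copies of a sample being close together. In a pool of amplified molecules there is no order [9]. A letter with a thousand copies may have been sampled once or ten times, and there may be no singletons at all. The estimator of [1] needs essentially no order information, but its guarantee deteriorates in proportion to the amplification.

In this work, we show that no amplification law can cost more than a squared logarithm, and we find the exact worst-case constant. We also find the exact asymptotic risk for the histogram of the channel in [1], and the rates for a family of channels covering the range between the best and the worst case.

Several ingredients have precedents. Linear estimators with oscillating coefficients were used for unseen species in [10], and analytic functions were used to construct hard priors in [11]. Logarithmic variance factors are familiar from the estimation of analytic densities [12]. The closest analytic result is due to Brown and Grabovsky [13, Theorem 4.1]. In studying completely monotone functions, they show that a Hardy-class function with $L^2(0,1)$ norm $\epsilon$ can be as large as $(\sqrt2/\pi+o(1))\,\epsilon|\ln\epsilon|$ at the endpoint 1. At $\epsilon=m^{-1/2}$, the square of this quantity is the expression in our Theorem 1. Their problem is deterministic and involves no channel, and our proofs do not use their result.

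### A. Preliminaries

Let $U_1,U_2,\ldots$ be i.i.d. from a distribution $\mathbf p$ on a finite alphabet $\mathcal X$. Independently, let $R_1,R_2,\ldots$ be i.i.d. from a known law $\rho$ on $(0,\infty)$. Integer laws give sticky channels, and real values model measured intensities. The histogram of $m$ inputs and its missing mass are
$$N_x\triangleq\sum_{i=1}^mR_i\,I(U_i=x),\qquad M_0\triangleq\sum_{x}p_x\,I(N_x=0).$$
The minimax risk is
$$R^*_m(\rho)\triangleq\inf_{\widehat M_0}\ \sup_{\mathcal X,\mathbf p}\ E\big[(\widehat M_0-M_0)^2\big],$$
where $\widehat M_0$ is a function of $(N_x)$ that may depend on $m$ and $\rho$.

For the geometric channel, put $\delta\triangleq1-\alpha$ and $\rho(r)=\delta\alpha^{r-1}$ for $r\ge1$. Here we follow [1] and fix the number of *outputs*. We write $R^{\rm hist}_{n,\alpha}$ for the minimax risk of estimating the missing mass of the first $n$ outputs from their histogram, and we set $m\triangleq n\delta$.

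Let $\rho_j$ be the density or mass function of $R_1+\cdots+R_j$, when it exists. Let $Y_\lambda$ be the sum of a Poi$(\lambda)$ number of independent copies of $R$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to constant factors.

We use the even entire function $J(w)\triangleq2J_1(w)/w$, where $J_1$ is the Bessel function. It satisfies $J(0)=1$ and
$$|J(w)|\le e^{|\operatorname{Im}w|},\qquad |J(w)|\le Cw^{-3/2}\ \ (w>0),\qquad\int_0^\infty J(w)^2w\,dw=2.\tag{1}$$

### B. The max channel

In the *max channel*, each input receives an independent uniform weight on $(0,1)$, and each letter that occurs reports the largest of its weights. A letter with $j$ inputs thus reports a value with density $ju^{j-1}$.

Every histogram can simulate this channel, by a device related to min-rank sketches [14]. The function $G(s)\triangleq E[e^{-sR}]$ decreases continuously from 1 to 0. Given $N_x=y>0$, draw an exponential variable $\mathcal E$ of rate $y$ and report $G(\mathcal E)$. If $x$ had $j$ inputs, then
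$$\Pr\big(G(\mathcal E)\le G(s)\big)=\Pr(\mathcal E\ge s)=E\big[e^{-s(R_1+\cdots+R_j)}\big]=G(s)^j.\tag{2}$$
So the report has density $ju^{j-1}$, whatever $\rho$ is.

### C. Estimators for $M_0$ from a histogram

For a function $g$ with $g(0)=0$, let $\widehat M_g$ be $\frac1m\sum_xg(N_x)$, clipped to $[0,1]$.

*General channels.* With $P_j$ the Legendre polynomials, let $K_D(s)\triangleq\sum_{j<D}(2j+1)P_j(1-2s)$. By orthogonality, $\int_0^1K_Dq=q(0)$ for every polynomial $q$ of degree less than $D$. Also,
$$\max_{[0,1]}|K_D|=D^2,\qquad\int_0^1K_D^2=D^2,\qquad\int_0^1sK_D(s)^2\,ds=D/2.\tag{3}$$
The last identity follows from the Christoffel-Darboux formula $sK_D(s)=\frac D2(P_{D-1}-P_D)(1-2s)$.

Fix $b>0$ and put $u(s)=1-\operatorname{sech}(b\sqrt s)$. This function is smooth on $[0,1]$, with $u'>0$ and $u'(0)=b^2/2$. Define $\psi(u(s))=K_D(s)/u'(s)$ for $0\le s\le1$, and $\psi=0$ beyond $u(1)$. Our estimator uses
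$$g(y)=\int_0^\infty\psi(G(s))\,ye^{-sy}\,ds.\tag{4}$$

*The geometric channel.* Let $L_l=L_l^{(1)}$ be the generalized Laguerre polynomials. For $\xi>0$, we use
$$g(1)=\frac{1-e^{-\xi\delta}}\delta,\qquad g(y)=\xi e^{-\xi\delta}\,\frac{L_{y-2}(\xi\delta)}{y-1}\quad(y\ge2).\tag{5}$$
As $\xi\to\infty$, the estimate becomes the number of singletons divided by $n\delta^2$. Apart from clipping and the treatment of the two end samples, this is the estimator of [1]. We will take $\xi\approx\frac12\ln m$.

## II. Results

Our main result determines the largest possible risk over all channels.

**Theorem 1.** *As $m\to\infty$,*
$$\sup_\rho R^*_m(\rho)=(1+o(1))\,\frac{(\ln m)^2}{2\pi^2m}.$$
*The supremum is the same over all laws on $(0,\infty)$ and over laws on the positive integers.*

*Proof.* Sections III-A and IV-B. ∎

The uniformity in $\rho$ is essential to the statement. For a fixed integer law with smallest value $r_0$, counting the letters with $N_x=r_0$ gives MSE $O(1/(\rho(r_0)m))$. Under strong amplification, $\rho(r_0)$ can be much smaller than $1/m$, and that bound says nothing. Theorem 1 applies regardless.

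The second result settles the histogram problem for the channel of [1].

**Theorem 2.** *If $\delta\to0$ and $m=n\delta\to\infty$, at any relative speed, then*
$$R^{\rm hist}_{n,\alpha}=(1+o(1))\,\frac{1-m^{-\delta/2}}{n\delta^2}.$$
*Moreover, for all $\alpha\in[0,1)$ and all $m$ larger than an absolute constant,*
$$R^{\rm hist}_{n,\alpha}\asymp\frac{\min\{1/\delta,\ \ln m\}}m,$$
*with absolute implied constants.*

*Proof.* Sections III-B and IV-C. ∎

This explains the gap between the two bounds in [1]. When $\delta\to0$ and $\delta\ln m\to\infty$, no histogram estimator improves on the leading term $1/(n\delta^2)$ of their upper bound, even in the constant. When $\delta\ln m\to0$, the risk saturates at $\ln m/(2m)$, and further amplification costs nothing. For example, with $m=10^6$ and $\delta=10^{-9}$, we have $1/(n\delta^2)=1000$, while the leading term in Theorem 2 is about $7\times10^{-6}$.

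The third result concerns the gamma law of shape $k$. It is the scaling limit of negative binomial repetitions, and $k=1$ corresponds to the geometric channel.

**Theorem 3.** *Let $\rho$ have density $y^{k-1}e^{-y}/\Gamma(k)$. As $m\to\infty$, with constants depending on $k$,*
$$m\,R^*_m(\rho)\asymp\begin{cases}(\ln m)^{2-k},&0<k<2,\\(\ln\ln m)^2,&k=2,\\1,&k>2.\end{cases}$$

*Proof.* Sections III-C and IV-D. ∎

## III. Proofs of the Upper Bounds

The next lemma reduces each upper bound to a calculation for one letter.

**Lemma 4.** *Suppose that $g(0)=0$, $|g|\le m^{1/5}$, and for all $\lambda>0$,*
$$\big|E[g(Y_\lambda)]-\lambda e^{-\lambda}\big|\le\varepsilon\lambda,\qquad E[g(Y_\lambda)^2]\le V\lambda.$$
*Then, in both sampling models and for every $\mathbf p$,*
$$\big(E[(\widehat M_g-M_0)^2]\big)^{1/2}\le\sqrt{V/m}+C(\varepsilon+m^{-1/2}),$$
*where $C$ is an absolute constant.*

*Proof.* Appendix A. ∎

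### A. All channels

Let $g$ be given by (4). By (2), the report generated from $Y_\lambda$ has the sub-probability density $\lambda e^{-\lambda(1-u)}$ on $(0,1)$. Hence
$$E[g(Y_\lambda)]=\lambda\int_0^1K_D(s)\,e^{-\lambda\operatorname{sech}(b\sqrt s)}\,ds.$$
Since $1/u'(s)\le2/b^2+C_bs$, Jensen's inequality and (3) give
$$E[g(Y_\lambda)^2]\le\lambda\int_0^1\frac{K_D(s)^2}{u'(s)}\,ds\le\lambda\Big(\frac{2D^2}{b^2}+C_bD\Big),\qquad|g|\le C_bD^2.$$

For the bias, we use Bernstein's theorem [15, Theorem 8.2]. It applies to a function that is analytic and bounded by 1 inside the ellipse with foci $\pm1$ and minor semi-axis $\sinh\omega$. The Chebyshev series of such a function, truncated at degree $d$, has error at most $2e^{-\omega d}/(e^\omega-1)$ on $[-1,1]$.

On the strip $|\operatorname{Im}x|<\pi/(2b)$ we have $\operatorname{Re}\cosh(bx)>0$. So the theorem applies to $e^{-\lambda\operatorname{sech}(bx)}$, for every $\lambda$, with $\sinh\omega=\pi/(2b)$. This function is even, so its truncation at degree $2D-1$ is a polynomial in $s=x^2$ of degree less than $D$. The kernel $K_D$ reproduces the value of that polynomial at 0, and $\int_0^1|K_D|\le D$. We may therefore take $\varepsilon=C_bDe^{-2\omega D}$.

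Choose $D=\lceil(\frac12\ln m+\ln\ln m)/(2\omega)\rceil$. Then $\varepsilon\le C_bm^{-1/2}$, and Lemma 4 gives, uniformly in $\rho$,
$$R^*_m(\rho)\le(1+o(1))\,\frac{(\ln m)^2}{8\omega^2b^2m}.$$
As $b\to\infty$, we have $\omega b\to\pi/2$. This proves the upper bound in Theorem 1.

The same bound holds for channels that also delete, with $M_0$ the missing mass of the output and $m$ the expected number of surviving inputs. Indeed, Appendix A requires only that the number $T$ of these inputs be independent of their letters and satisfy $E(T-m)^2=O(m)$.

### B. The geometric channel

We use the following facts [16, 22.9.15, 22.9.16, 22.14.13], valid for $x\ge0$:
$$\sum_{l\ge0}L_l(x)w^l=\frac{e^{-xw/(1-w)}}{(1-w)^2},\qquad\sum_{l\ge0}\frac{L_l(x)\lambda^l}{(l+1)!}=e^\lambda J(2\sqrt{x\lambda}),\qquad|L_l(x)|\le(l+1)e^{x/2}.$$
For $g$ in (5), the third fact gives $|g|\le\xi$. Integrating the first gives
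$$\hat g(w)\triangleq\sum_{y\ge1}g(y)w^{y-1}=\frac{1-e^{-\xi\delta/(1-w)}}\delta.\tag{6}$$

*Second moment.* The exponential in (6) is bounded in the unit disc and equals $e^{-\xi\delta}$ at 0. Its squared modulus is $e^{-\xi\delta}$ on the unit circle, except at $w=1$. Parseval's identity gives
$$\delta\sum_yg(y)^2=v(\xi)\triangleq\frac{1-e^{-\xi\delta}}\delta.\tag{7}$$
Each $\rho_j$ is bounded by $\delta$, so $\Pr(Y_\lambda=y)\le\delta\lambda$ for $y\ge1$. We may therefore take $V=v(\xi)$.

*Bias.* Let $c_j=\sum_yg(y)\rho_j(y)$. Since $\rho_j(y)=\binom{y-1}{j-1}\delta^j\alpha^{y-j}$,
$$\sum_{j\ge1}c_jz^{j-1}=\delta\,\hat g(\alpha+\delta z)=1-e^{-\xi/(1-z)}.$$
Thus $c_j$ is given by (5) with $\delta=1$. Consider
$$f(\lambda)\triangleq e^\lambda E[g(Y_\lambda)]-\lambda=\sum_{j\ge1}c_j\frac{\lambda^j}{j!}-\lambda.$$
It satisfies $f(0)=0$ and $f'(0)=-e^{-\xi}$. By the second fact, $f''(\lambda)=\xi e^{-\xi}e^\lambda J(2\sqrt{\xi\lambda})$. Integrating twice gives $|f(\lambda)|\le(1+\xi)e^{-\xi}\lambda e^\lambda$. We may therefore take $\varepsilon=(1+\xi)e^{-\xi}$.

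With $\xi=\frac12\ln m+\ln\ln m$, Lemma 4 gives
$$R^{\rm hist}_{n,\alpha}\le\big(\sqrt{v(\xi)}+C\big)^2/m.$$
The function $v$ is increasing and concave with $v(0)=0$, so $v(c\xi)/v(\xi)$ lies between $c$ and 1. Also, $v(\xi)\asymp\min\{\xi,1/\delta\}$. Both upper bounds in Theorem 2 follow.

### C. Gamma channels

Put $\gamma=2/k$ and change variables to $t=y^{k/2}$, so that $y=t^\gamma$. In this variable, $\rho_j$ has density $\gamma t^{2j-1}e^{-t^\gamma}/\Gamma(jk)$. On $t>0$, the variable $Y_\lambda$ then has density
$$2\lambda te^{-t^\gamma}F_\lambda(t),\qquad F_\lambda(t)\triangleq\sum_{i\ge0}\frac{e^{-\lambda}\lambda^i}{i!}\,\frac{t^{2i}}{\Gamma(ik+k+1)}.$$
We have $F_\lambda(0)=e^{-\lambda}/\Gamma(k+1)$. The inequality $y^s\le e^y\Gamma(s+1)$ shows that $e^{-t^\gamma}F_\lambda(t)\le C$.

Let $t_0=(\ln m)^{1/\gamma}$ and
$$\Xi\triangleq\int_1^{t_0}t^{\gamma-2}\,dt.$$
Then $\Xi^2$ has the order stated in Theorem 3, and $t_0\Xi\ge c\ln m$.

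We need a fast decreasing polynomial, in the spirit of [17]. For odd $d$, let
$$A_d(x)\triangleq\frac{\sin(d\arcsin x)}{d\,x}.$$
This is an even polynomial of degree $d-1$. It satisfies $A_d(0)=1$ and $|A_d(x)|\le\min\{1,1/(d|x|)\}$ on $[-1,1]$.

For each $i\ge0$ with $2^i\le t_0$, let $d_i$ be the smallest odd integer that is at least $2t_0/2^i$, and let $n_i=\lceil2\cdot2^{(i+1)\gamma}\rceil$. Set
$$\Phi(t)=\prod_iA_{d_i}(t/t_0)^{n_i}.$$
On $[2^i,2^{i+1}]\cap[0,t_0]$, the $i$th factor has modulus at most $2^{-n_i}\le e^{-t^\gamma}$. Thus $\Phi$ is even, $\Phi(0)=1$, and $|\Phi(t)|\le Ce^{-t^\gamma}$ on $[0,t_0]$. Its degree is at most $Ct_0\sum_i2^{i(\gamma-1)}\le Ct_0\Xi$.

Take $D=\lceil C_1t_0\Xi\rceil$ and
$$g(y)=\Gamma(k+1)\,t_0^{-2}K_D(t^2/t_0^2)\,\Phi(t)\,e^{t^\gamma}\,I(0<t\le t_0).$$
By (3), both $|g|$ and $E[g(Y_\lambda)^2]/\lambda$ are at most $CD^2/t_0^2=O(\Xi^2)$. Further,
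$$E[g(Y_\lambda)]=\lambda\,\Gamma(k+1)\int_0^1K_D(s)\,(\Phi F_\lambda)(t_0\sqrt s)\,ds.$$

For a large enough constant $C_1$, the degree of $\Phi$ in $s$ is less than $D/2$. The terms of $F_\lambda$ with $i\le D/2$ then contribute exactly $\lambda e^{-\lambda}$. On $[0,t_0]$, the other terms sum to at most
$$\max_{i>D/2}\frac{(\ln m)^{ik}}{\Gamma(ik+k+1)}\le\frac1m,$$
by Stirling's formula and $D\ge cC_1\ln m$, again for large $C_1$. So $\varepsilon=O(D/m)$, and Lemma 4 proves the upper bound in Theorem 3.

## IV. Proofs of the Lower Bounds

### A. A lower bound from analytic functions

Consider a channel in which a letter with $j\ge1$ inputs reports an independent *mark* with density or mass function $\rho_j$. The channel may depend on $m$. We assume that
$$\|\rho_j-\rho_{j+1}\|_{TV}\le C/\sqrt j.\tag{8}$$
This holds in the three cases we need.

1. For the max channel, $\rho_j(u)=ju^{j-1}$, and the distance is at most $1/j$.
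2. For the geometric channel with $\alpha\ge1/2$, we have $\rho_{j+1}(y)/\rho_j(y)=\delta(y-j)/(\alpha j)$. The $\chi^2$ divergence is therefore $1/(\alpha j)$.
3. For gamma channels, the Hellinger affinity is $\Gamma(jk+k/2)/\sqrt{\Gamma(jk)\Gamma(jk+k)}=1-O(1/j)$.

**Lemma 5.** *Assume (8). Let $m\to\infty$ and $V\to\infty$, with $V=O((\ln m)^2)$. Let $H(u)=\sum_{j\ge1}a_ju^j$ have real coefficients depending on $m$, and put $h=\sum_ja_j\rho_j$. Suppose that the following hold for some fixed $c,\eta_0>0$.*

*(i) $H$ is analytic and $O(m^{1/2-c})$ on a fixed neighbourhood of $\{\operatorname{Re}u\le1\}\cup\{\infty\}$ in the Riemann sphere.*

*(ii) $H'(0)\to1$, and both $H(1)$ and $H'(1)$ are $o(V^{-1/2})$.*

*(iii) With $q_*=\sum_{j\ge1}(1+\eta_0)^{-j}\rho_j$, for all fixed $c_1,c_2>0$,*
$$\limsup\ V\int\frac{h^2}{c_1\rho_1+c_2q_*}\le\frac1{c_1}.$$

*Then the minimax risk of estimating $M_0$ from the marks of $m$ inputs is at least $(1-o(1))V/m$. For the geometric channel, the same bound holds for $R^{\rm hist}_{n,\alpha}$.*

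*Proof.* Appendix B. ∎

The function $H$ describes a perturbation of $\mathbf p$. Condition (i) makes the perturbation feasible. Condition (ii) says that it moves the missing mass while barely moving the total mass or the number of observed letters. Condition (iii) bounds its Fisher information.

### B. The worst channel

**Lemma 6.** *Let $\rho^{(B)}(r)\propto1/r$ on $\{1,\ldots,B\}$. For every $m$, the minimax risk of the max channel equals both $\sup_\rho R^*_m(\rho)$ and $\lim_{B\to\infty}R^*_m(\rho^{(B)})$.*

*Proof.* Appendix C. ∎

It remains to apply Lemma 5 to the max channel, where $\rho_1\equiv1$ and $h=H'$. Fix $\eta\in(0,1/4)$ and put
$$\xi=\frac{(1-\eta)\ln m}{\pi+4\eta},\qquad x(u)=\frac{1+\eta}{1+\eta-u},\qquad\Psi(x)=J(\xi\operatorname{arccosh}x).$$
Since $J$ is even, $\Psi$ is analytic off $(-\infty,-1]$. Define
$$H(u)=(1+\eta)\int_1^{x(u)}\Psi(x)\,dx,\qquad\text{so that}\qquad H'(u)=x(u)^2\,\Psi(x(u)).$$

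The preimage of the convex set $\{\operatorname{Re}x>-\eta,\ |x|<3/\eta\}$ is a neighbourhood of the kind required in (i). If $x=\cosh(\sigma+i\varphi)$ lies in this set and $|\varphi|\le\pi$, then $\cos\varphi>-\eta$. Hence $|\varphi|\le\pi/2+2\eta$, and (1) gives
$$|H|\le C_\eta e^{\xi(\pi/2+2\eta)}=C_\eta m^{(1-\eta)/2}.$$
This is (i).

Let $t_1=\operatorname{arccosh}x(1)$. By (1) and dominated convergence after the substitution $w=\xi t$,
$$\int_0^1h^2\,du=(1+\eta)\int_0^{t_1}J(\xi t)^2\cosh^2t\,\sinh t\,dt=(1+o(1))\frac{2(1+\eta)}{\xi^2}.$$
So (iii) holds with $V=\xi^2/(2(1+\eta))$.

Finally, $H'(0)=1$. By (1), both
$$H(1)=(1+\eta)\int_0^{t_1}J(\xi t)\sinh t\,dt\qquad\text{and}\qquad H'(1)=x(1)^2J(\xi t_1)$$
are $O(\xi^{-3/2})$, which gives (ii). Applying Lemma 5 and letting $\eta\to0$ completes the proof of Theorem 1.

### C. The geometric channel

Let $\delta\to0$ and $m\to\infty$. Fix $\eta\in(0,1/4)$ and put
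$$\xi=\tfrac12(1-3\eta)\ln m,\qquad V=v(\xi),\qquad r=1-\eta\delta.$$
Note that $V\to\infty$. Define
$$x=\frac1{1-(1-\eta)u},\qquad\zeta=(\delta+\alpha u)x,\qquad H(u)=\frac{r\,u\,x}V\cdot\frac{1-e^{-\xi\zeta}}\zeta.$$
To identify $h$, substitute the generating function $u=\delta w/(1-\alpha w)$ of $\rho$. Then $\zeta=\delta/(1-rw)$ and $H=\delta rw\,\hat g(rw)/V$. With $g$ as in (5), this says
$$h(y)=\delta\,g(y)\,r^y/V.$$

*Condition (i).* We have $ux=(x-1)/(1-\eta)$ and
$$\zeta=-\frac\alpha{1-\eta}+\Big(\delta+\frac\alpha{1-\eta}\Big)x.$$
So $H$ is an entire function of $x$. The preimage of $\{\operatorname{Re}x>-\eta,\ |x|<2/\eta\}$ is again a suitable neighbourhood, and on it $\operatorname{Re}\zeta\ge-(1+\eta)/(1-\eta)$. Therefore
$$|H|\le C_\eta\,\xi\,e^{\xi(1+\eta)/(1-\eta)}\le C_\eta\,\xi\,m^{(1-\eta)/2}.$$

*Condition (ii).* We have $H'(0)=r\to1$. At $u=1$, $\zeta=1/\eta$. So $\operatorname{Re}\zeta\ge1$ on a disc about 1 whose radius depends only on $\eta$, and $|H|\le C_\eta/V$ on that disc. By Cauchy's estimate, $H(1)$ and $H'(1)$ are $O(1/V)$.

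*Condition (iii).* Take $\eta_0=\eta$. Then
$$q_*(y)=\frac\delta{1+\eta}\Big(1-\frac{\eta\delta}{1+\eta}\Big)^{y-1}\ge\frac{\delta r^{2y}}2.$$
Consequently,
$$\frac{\delta r^{2y}}{c_1\rho_1(y)+c_2q_*(y)}\le\min\Big\{\frac1{c_1\alpha^{y-1}},\frac2{c_2}\Big\}\le\frac1{c_1}+\frac2{c_2}(1-\alpha^{y-1}).$$
By (7), it suffices to show that $\delta\sum_yg(y)^2(1-\alpha^{y-1})=o(V)$.

For $w=\sqrt\alpha\,e^{i\varphi}$ with $|\varphi|\le\pi$, we have $2\operatorname{Re}\frac1{1-w}=1+\delta/|1-w|^2$ and $|1-w|\ge c|\varphi|$. Apply Parseval's identity to the exponential in (6) on the circles of radii 1 and $\sqrt\alpha$, and subtract:
$$\begin{aligned}\delta\sum_yg(y)^2(1-\alpha^{y-1})&=\frac{e^{-\xi\delta}}{2\pi\delta}\int_{-\pi}^\pi\Big(1-e^{-\xi\delta^2/|1-w|^2}\Big)d\varphi\\&\le\frac{e^{-\xi\delta}}{2\pi\delta}\int_{-\pi}^\pi\min\Big\{1,\frac{C\xi\delta^2}{\varphi^2}\Big\}d\varphi\ \le\ Ce^{-\xi\delta}\sqrt\xi.\end{aligned}$$
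Since $\xi e^{-\xi\delta}\le V$, this is $O(\sqrt V)$, and (iii) holds.

Lemma 5 and the concavity of $v$ now give
$$R^{\rm hist}_{n,\alpha}\ge(1-3\eta-o(1))\,v(\tfrac12\ln m)/m.$$
Letting $\eta\to0$ proves the first claim of Theorem 2. It also proves the second claim for $\delta\le\delta_0$, where $\delta_0$ is an absolute constant. For $\delta>\delta_0$, we use [1, Theorem 2], which gives the lower bound $c/m$ for large $m$ even when the order is observed.

### D. Gamma channels

For $k>2$, the lower bound $c/m$ holds even when the inputs are observed [3]. So let $k\le2$. In the notation of Section III-C, $\gamma\ge1$ and $\Xi\to\infty$.

Let $d\sim c_0\ln m$ be odd, where $c_0$ is a small absolute constant. We first find an even polynomial $Q$ of degree at most $d$ with
$$Q(0)=1,\qquad|Q(t)|\le C\min\{1,(\Xi t)^{-1}\}\,e^{t^\gamma/8}\quad(t>0).\tag{9}$$

If $\gamma>1$, take $Q(t)=A_d(t/(16d)^{1/\gamma})$. Here $d^{1-1/\gamma}\asymp\Xi$. For $x>1$, the growth bound for Chebyshev polynomials gives $d\,x\,|A_d(x)|\le(2x)^d\le e^{2dx^\gamma}$. Together with the bound on $[-1,1]$, this gives (9).

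If $\gamma=1$, take
$$Q(t)=\frac1{\omega t}\operatorname{Im}\prod_{j=1}^d\Big(1+\frac{it}{16j}\Big),\qquad\omega=\sum_{j=1}^d\frac1{16j}\asymp\Xi.$$
By the product formula for $\sinh$, the product has modulus at most $e^{\pi t/32}$. Its argument lies in $[0,\omega t]$. This again gives (9).

Since $t^{2(j-1)}\rho_1$ is proportional to $\rho_j$, we can write
$$h_0\triangleq Q(t)^2\rho_1=\sum_{j=1}^{d+1}b_j\rho_j,\qquad b_1=1.$$
By (9),
$$\int h_0^2/\rho_1\le C_2\,\Xi^{-2},\qquad\int(1+y)\,h_0=O(\Xi^{-2}\ln\Xi).$$
Let $P(u)=\sum_jb_ju^j$. The Laplace transform of $h_0$ is $P((1+s)^{-k})$. Hence $P(1)$ and $P'(1)$ are $o(1/\Xi)$, and $|P|\le1$ on $[0,1]$ for large $m$. By Bernstein's bound on the growth of polynomials off an interval, $|P(u)|\le43^{d+1}$ for $|u|\le10$.

We now move the pole of $P$ from $\infty$ to 10. Put $\zeta=u/(10-u)$, and let $H$ be the Taylor polynomial of degree $7(d+1)$ of $P$ in the variable $\zeta$. Since $|\zeta|\le1/2$ implies $|u|\le10$, the $l$th Taylor coefficient has modulus at most $43^{d+1}2^l$. This has two consequences.

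1. On $|\zeta|<2$, we have $|H|\le C^d$ with $C$ absolute. This gives (i) when $c_0$ is small.
2. On $|u|\le2$, we have $|\zeta|\le1/4$, and so $|H-P|\le2^{-d}$. Hence $|a_j-b_j|\le2^{-d-j}$, and $|h-h_0|\le2^{-d}q_*$ with $\eta_0=1$.

Since $2^{-d}$ is polynomially small in $m$, conditions (ii) and (iii) hold with $V=\Xi^2/(2C_2)$. Lemma 5 completes the proof of Theorem 3.

## V. Conclusion and Future Directions

The missing mass remains estimable under arbitrary known amplification followed by a complete loss of order. The MSE exceeds $1/m$ by a factor of at most $(1+o(1))(\ln m)^2/(2\pi^2)$, and this is sharp. For strong geometric amplification the factor is $\frac12\ln m$, and for gamma amplification of shape greater than 2 it is bounded.

We have not found a formula for $R^*_m(\rho)$ that covers each individual law $\rho$, nor the constants in Theorem 3. It would also be useful to determine the exact cost of learning $\rho$ from a calibration sample, and to extend Theorem 1 to the total mass of the letters with a given positive count.

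## Appendix

### A. Proof of Lemma 4

Let $T$ be the number of inputs used. It equals $m$ in the first model and is distributed as $1+\text{Bin}(n-1,\delta)$ in the second. In both, $T$ is independent of the input letters and $E(T-m)^2\le Cm$. Since the loss is at most 1, we may discard events of probability $O(1/m)$.

Given $T=t$, the indicators of missing letters are pairwise negatively correlated. So $M_0$ has conditional variance at most $\sum_xp_x^2(1-p_x)^t\le1/t$. Its conditional mean $\sum_xp_x(1-p_x)^t$ is within $1/t+|t-m|/\min\{t,m\}$ of $\sum_xp_xe^{-mp_x}$. Since $\Pr(T<m/2)=O(1/m)$,
$$E\Big(M_0-\sum_xp_xe^{-mp_x}\Big)^2\le C/m.\tag{10}$$

Let the inputs arrive at the points of an independent unit-rate Poisson process. Let $S(t)$ be the sum of $g$ over the histogram of the inputs that have arrived by time $t$. Put $Z(t)=S(t)-E[S(t)]$ and $F(t)=\sum_xtp_xe^{-tp_x}$. Different letters evolve independently, so
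$$|E[S(t)]-F(t)|\le\varepsilon t,\qquad E[Z(m)^2]\le Vm.$$
Also, $|F'|\le1$.

The arrival time $\tau$ of input $T$ satisfies $E(\tau-m)^2\le Cm$. Write $B=m^{1/5}$. The observed sum $\sum_xg(N_x)$ is within $2B$ of $S(\tau)$, because only the last run can be cut short.

For fixed $t$, the difference $Z(t)-Z(m)$ is a sum of independent centred terms bounded by $4B$. Their total variance is at most $4B^2|t-m|$, since a count changes only when its letter arrives. Apply Bernstein's inequality and a union bound over a grid of unit spacing. With probability $1-O(1/m)$,
$$|Z(t)-Z(m)|\le CB\ln m\,\big(1+\sqrt{|t-m|}\big)$$
at all grid points in $[m/2,2m]$. The bound extends to the whole interval. Indeed, $E[S(t)]$ is $2B$-Lipschitz, and with probability $1-O(1/m)$ no unit interval in this range contains more than $C\ln m$ arrivals.

Finally, $\tau\in[m/2,2m]$ with probability $1-O(1/m)$. On these events,
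$$|S(\tau)-F(m)|\le|Z(m)|+CB\ln m\,\big(1+\sqrt{|\tau-m|}\big)+2\varepsilon m+|\tau-m|.$$
The $L^2$ norm of the right side is at most $\sqrt{Vm}+2\varepsilon m+C\sqrt m$. Dividing by $m$ and using (10) proves the lemma. ∎

### B. Proof of Lemma 5

The proof follows the local asymptotic method of Hájek and Le Cam [18, Chapter 8]. Two auxiliary heavy letters ensure that knowing the sample size reveals almost nothing about the perturbation.

**1) The perturbation.** By (i), there are a fixed $\eta\in(0,\eta_0]$ and a fixed circle in $\{\operatorname{Re}u\ge1+\eta\}$ such that $H$ is analytic and $O(m^{1/2-c})$ on and outside the circle. Use Cauchy's formula on this circle, together with $1/(z-u)=\int_0^\infty e^{\lambda(u-z)}d\lambda$. For $\operatorname{Re}u<1+\eta$, we get
$$H(u)=H(\infty)+\int_0^\infty e^{-\lambda(1-u)}\mu(\lambda)\,d\lambda,\qquad|\mu(\lambda)|\le Cm^{1/2-c}e^{-\eta\lambda}.$$
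We may take $\mu$ real. In particular,
$$a_j=\int\frac{e^{-\lambda}\lambda^j}{j!}\,\mu,\qquad H'(1)=\int\lambda\,\mu,\qquad H(1)=\int(1-e^{-\lambda})\,\mu.\tag{11}$$

**2) The prior.** Fix $\beta\in(0,1/10)$, $A>0$ and $\kappa>0$ with $\kappa_1\triangleq\kappa/\eta^2\le\beta$. Constants $C$ and $C_\beta$ below do not depend on $\kappa$. Put $s=\sqrt{V/m}$. Draw $\theta$ from $\mathcal N(0,A)$ conditioned on $|\theta|\le\ln m$. For large $m$,
$$|\theta s\mu(\lambda)|\le m^{-c/2}\kappa e^{-\eta\lambda}.\tag{12}$$
Given $\theta$, let $\{\lambda_i\}$ be a Poisson process on $(0,\infty)$ with intensity $m(\kappa e^{-\eta\lambda}+\theta s\mu(\lambda))$. The distribution $\mathbf p$ has three kinds of letters:

- two *heavy* letters $*$ and $\circ$, each of probability $\beta$;
- *medium* letters, of probabilities $\lambda_i/m$;
- $\lceil m\rceil^4$ *light* letters, which share the remaining probability equally.

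Assign the labels uniformly at random in an alphabet of size $\lceil m\rceil^5$. If the medium letters are too many or too heavy for this to be possible, omit them. This has probability $o(1)$.

Given $\theta$, the sum $\sum_i\lambda_i$ has mean $m\kappa_1+\theta msH'(1)$ and variance at most $C\kappa m$. By (ii),
$$E\Big|\sum_i\lambda_i-\kappa_1m\Big|\le(C\sqrt\kappa+o(1))\sqrt m.\tag{13}$$
Next,
$$\sum_xp_xe^{-mp_x}=1-2\beta-\frac1m\sum_i\lambda_i(1-e^{-\lambda_i})+O(1/m).$$
Apart from the error term, the right side has conditional mean $\bar M+\theta s(H'(0)-H'(1))$, for a deterministic $\bar M$, and conditional variance $O(1/m)$. By (10), (ii) and $V\to\infty$,
$$(M_0-\bar M)/s-\theta\to0\quad\text{in probability}.$$
Let $\ell(x)=\min\{x^2,A\}$, which is bounded and Lipschitz. For any estimator $\widehat M_0$, put $\hat\theta=(\widehat M_0-\bar M)/s$. Then
$$\frac mV\,E(\widehat M_0-M_0)^2\ge E\,\ell(\hat\theta-\theta)-o(1).\tag{14}$$

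**3) Passing to Poisson sampling.** Reveal to the estimator the labels of $*$ and $\circ$, and the number $T'$ of inputs different from $*$. Let $\Pi$ be the multiset of marks of the medium and light letters. Let $Y_\circ$ be the mark of $\circ$, with a special value if $\circ$ is absent. Put $\mathcal D=(\Pi,Y_\circ,T')$. Given $\mathcal D$, the other labels and the mark of $*$ are independent of $\theta$. So we may regard $\hat\theta$ as a randomized function of $\mathcal D$.

Let $\mathbb P$ be the true law of $(\theta,\mathcal D)$. Let $\mathbb Q_1$ be its law when each letter $x\ne*$ receives an independent Poi$(mp_x)$ number of inputs. Write $\pi(t)$ for the mass function of Poi$((1-\beta)m)$. We claim that $W=d\mathbb P/d\mathbb Q_1$ is a function of $\mathcal D$ alone.

With $m$ inputs, $W$ is the Bin$(m,1-\beta)$ probability of $T'$ divided by $\pi(T')$.

With $n$ geometric outputs, a list of inputs $x_i$ with observed repeat counts $r_i$ summing to $n$ has probability $\delta^{-1}\prod_ip_{x_i}\rho(r_i)$. Let $\sigma$ be the total count of the letters other than $*$, which is a function of $\mathcal D$. Summing over the number, positions and lengths of the runs of $*$ gives
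$$W=\frac1{\pi(T')}\sum_{l\ge0}\binom{T'+l}l\beta^l(1-\beta)^{T'}\,\frac{\rho_l(n-\sigma)}\delta,$$
where $\rho_0$ is the point mass at 0. If $\sigma<n$, the weights $\rho_l(n-\sigma)/\delta$ sum to 1. The event $\sigma=n$ has $\mathbb P$-probability $o(1)$.

Outside that event, in both models, $W\pi(T')$ is an average of binomial probabilities with at least $T'$ trials. It is therefore at most $C_\beta/\sqrt{T'}$. Under $\mathbb P$, we have $E(T'-(1-\beta)m)^2\le Cm$. Restrict $W$ to a sufficiently wide window $|T'-(1-\beta)m|\le C_\beta\sqrt m$, on which $\pi(T')\ge c_\beta/\sqrt m$, and also to $\sigma<n$ in the second model. This yields a function $W'$ of $\mathcal D$ with
$$0\le W'\le\min\{W,C_\beta\},\qquad E_{\mathbb Q_1}W'\ge1-\beta.\tag{15}$$

**4) Removing the information in $T'$.** We modify $\mathbb Q_1$ twice.

First, give the light letters an independent Poi$((1-2\beta-\kappa_1)m)$ number of inputs in total, all on distinct letters. Collisions among light letters have probability $o(1)$, and $\|\text{Poi}(x)-\text{Poi}(x')\|_{TV}\le C|x-x'|/\sqrt{x'}$. By (13), this modification costs $C\sqrt\kappa+o(1)$ in total variation.

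Now $T'=K_\circ+|\Pi|+X$. Here $K_\circ\sim\text{Poi}(\beta m)$ counts the inputs of $\circ$, and $X=\sum_i(K_i-1)_+$, where $K_i$ counts the inputs of the $i$th medium letter. By (11), the mean of $X$ given $\theta$ is a constant plus $\theta ms(H'(1)-H(1))$. Its conditional variance is at most $C\kappa m$. So there is a deterministic integer $x_0$ with
$$E|X-x_0|\le(C\sqrt\kappa+o(1))\sqrt m.$$

Second, replace $T'$ by $K_\circ+|\Pi|+x_0$. The pair $(K_\circ,Y_\circ)$ is independent of $(\theta,\Pi,X)$. A unit shift moves Poi$(\beta m)$ by $O((\beta m)^{-1/2})$ in total variation. Together with (8), this shows that the laws of $(K_\circ+1,Y_\circ)$ and $(K_\circ,Y_\circ)$ are within $C_\beta/\sqrt m$. By the triangle inequality, the second modification costs at most $C_\beta E|X-x_0|/\sqrt m$.

The resulting law $\mathbb Q_2$ therefore satisfies
$$\|\mathbb Q_1-\mathbb Q_2\|_{TV}\le C_\beta\sqrt\kappa+o(1).\tag{16}$$

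**5) The posterior.** Under $\mathbb Q_2$, the pair $(Y_\circ,T')$ is independent of $\theta$ given $\Pi$. By (11) and the marking theorem, $\Pi$ given $\theta$ is a Poisson process with intensity $m(q+\theta sh)$, where
$$q=(1-2\beta-\kappa_1)\rho_1+\kappa\sum_{j\ge1}(1+\eta)^{-j-1}\rho_j.$$
Put $\phi=sh/q$ and $\mathcal I=m\int\phi^2q=V\int h^2/q$. By (12), $\sup|\phi|\,\ln m\le m^{-c/2}$. By (iii), $\limsup\mathcal I\le1/(1-3\beta)$.

Up to a constant, the log posterior density on $|\theta|\le\ln m$ is
$$-\frac{\theta^2}{2A}+\sum_{y\in\Pi}\ln(1+\theta\phi(y))-\theta m\int\phi q.$$
Its derivative at 0 has conditional mean $\theta\mathcal I$ and conditional variance at most $2\mathcal I$. It is thus bounded in probability.

The sum $\sum_{y\in\Pi}\phi(y)^2$ has conditional mean $\mathcal I+o(1)$ and conditional variance $o(1)$. So the second derivative of the log posterior equals $-(A^{-1}+\mathcal I)+o_P(1)$, uniformly on $|\theta|\le\ln m$. By dominated convergence, the posterior is within $o_P(1)$ in total variation of a normal law with variance $(A^{-1}+\mathcal I)^{-1}$.

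By Anderson's lemma [18, Lemma 8.5], the expected loss $\ell$ under a normal law is minimized at its mean. With $\mathcal Z$ standard normal, it follows that
$$E_{\mathbb Q_2}[\ell(\hat\theta-\theta)\mid\mathcal D]\ge\Lambda-o_P(1),\qquad\Lambda\triangleq E\,\ell\Big(\mathcal Z\big/\sqrt{A^{-1}+\mathcal I}\Big).$$
The error term does not depend on the estimator.

**6) Conclusion.** We use (15), and we use (16) twice:
$$E_{\mathbb P}\,\ell(\hat\theta-\theta)\ge E_{\mathbb Q_1}[W'\ell(\hat\theta-\theta)]\ge(1-\beta)\Lambda-AC_\beta\sqrt\kappa-o(1).$$
Let $m\to\infty$, then $\kappa\to0$, and finally $\beta\to0$ and $A\to\infty$. The right side has lower limit at least 1. With (14), this proves the lemma. ∎

### C. Proof of Lemma 6

Randomization does not help under squared loss. So (2) shows that every $R^*_m(\rho)$ is at most the minimax risk of the max channel.

For the converse, let $\rho=\rho^{(B)}$, with distribution function $F$. Fix $j\ge1$ and an integer $1\le y\le B$. Consider the event that $j-1$ of the summands are at most $y/(2j)$ and the remaining one makes the total equal to $y$. The remaining summand then exceeds $y/2$, so the $j$ choices for its position give disjoint events. Since $\rho$ is decreasing,
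$$\Pr(R_1+\cdots+R_j=y)\ge j\rho(y)F(y/(2j))^{j-1}.$$
On the other hand,
$$\Pr\Big(\max_{i\le j}R_i=y\Big)\le j\rho(y)F(y)^{j-1}.$$
We also have $F(y)-F(y/(2j))\le(1+\ln2j)/\ln B$. So the sum and the maximum are within $j^2(1+\ln2j)/\ln B$ in total variation.

Applying the quantile function of $\rho$ to the maximum of $j$ uniform weights gives the law of the maximum of $j$ copies of $R$. Conditionally on the inputs, the max channel can therefore simulate the histogram to within $m^2(1+\ln2m)/\ln B$ in total variation. Estimators may be taken in $[0,1]$, so the two minimax risks differ by at most this amount. Letting $B\to\infty$ proves the lemma. ∎

## References

[1] P. Chandra, A. Thangaraj and N. Rajaraman, "Missing mass estimation from sticky channels," *IEEE ISIT*, 2022.

[2] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, pp. 237–264, 1953.

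[3] N. Rajaraman, A. Thangaraj and A. T. Suresh, "Minimax risk for missing mass estimation," *IEEE ISIT*, 2017.

[4] F. Farnoud, O. Milenkovic and N. P. Santhanam, "Small-sample distribution estimation over sticky channels," *IEEE ISIT*, 2009.

[5] E. Chien, O. Milenkovic and A. Nedich, "Support estimation with sampling artifacts and errors," *IEEE ISIT*, 2021.

[6] P. Chandra and A. Thangaraj, "Missing mass under random duplications," *IEEE ISIT*, 2024.

[7] A. Pananjady, V. Muthukumar and A. Thangaraj, "Just Wing It: Near-optimal estimation of missing mass in a Markovian sequence," *J. Mach. Learn. Res.*, vol. 25, no. 312, 2024.

[8] M. Skorski, "Leave-window-out: Optimal variance and estimation rates for Markovian missing mass," arXiv:2612.00443, 2026.

[9] I. Shomorony and R. Heckel, "DNA-based storage: Models and fundamental limits," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[10] A. Orlitsky, A. T. Suresh and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

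[11] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[12] G. K. Golubev and B. Y. Levit, "Asymptotically efficient estimation for analytic distributions," *Math. Methods Statist.*, vol. 5, 1996.

[13] H. J. Brown and Y. Grabovsky, "On feasibility of extrapolation of completely monotone functions," arXiv:2401.15178, 2024.

[14] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[15] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[16] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[17] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, vol. 6, 1990.

[18] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
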